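# The Price of Transparent Tagging When Misinformation Evades Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social network platforms (SNPs) tag posts so that users' reactions push content providers toward authentic content. Yang, Li, and Zhu showed that publishing the detector's verdict is optimal when detection errors are exogenous. We determine how much of this conclusion survives when the provider causes the errors by disguising fake posts. In our model, posts are authentic or fake, reputation equals the users' posterior belief, and only fake posts are disguised. The detector has any finite set of outputs. The disguises form arbitrary finite menus of costly, randomized options that do not depend on the tagging policy.

When a fraction $\lambda\in(0,1)$ of posts is authentic, transparent tagging provides at least a fraction $1-(1+\sqrt\lambda)^{-2}$ of the strongest effort incentive that any policy can provide. This factor tends to $3/4$ as $\lambda\to1$ and is tight for every $\lambda$. For rational $\lambda$, no polynomial-time algorithm guarantees a larger factor unless $\mathsf P=\mathsf{NP}$. If some policy sustains effort $\lambda$ in equilibrium, then transparency sustains at least $\lambda$ once the effort cost is scaled by the same factor. Without this scaling, it may sustain no positive effort. We also identify two classes of instances in which transparency is exactly optimal.

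## 1 Introduction

A social network platform cannot dictate what its content providers write, but it can influence how their posts are received. A warning tag draws negative comments, and the prospect of those comments gives a provider a reason to check its facts. Yang, Li, and Zhu [1] formalized this social nudge as a persuasion game among the platform, a provider, and users. Their conclusion is that the platform should publish its detector's verdict even though the detector makes mistakes.

The error rates in [1] are constants. In practice, a provider can paraphrase a false claim or attach invented sources, and its reward for doing so depends on the tags. Such gaming is a standard argument for opacity [3], and rating theory confirms that withholding information can help against manipulation [7]–[10]. A platform that is asked to be transparent therefore needs to know how much incentive it could lose, and whether it could find a better policy.

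We answer both questions for a provider who can disguise fake posts. The *nudge* is the provider's expected payoff from an authentic post minus its expected payoff from an optimally disguised fake one. It is the marginal return to effort.

Transparency can weaken the nudge for a simple reason. If crude fakes are always exposed, providers polish them. Some polished fakes then earn the best tag, and that tag loses value for authentic posts. A platform that grouped crude fakes with ordinary posts would remove the reason to polish and keep its best tag clean.

Our main finding is that the gain from any such scheme has a sharp limit, independent of the detector and of the disguises. If a fraction $\lambda\in(0,1)$ of posts is authentic, the limit is given by

$$\alpha(\lambda)=1-\frac1{(1+\sqrt\lambda)^2}.$$

For example, $\alpha(0.5)\approx0.657$ and $\alpha(0.9)\approx0.737$. **Our contributions**, all in the model of Section 3, are the following.

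- Transparent tagging delivers at least $\alpha(\lambda)$ times the nudge of every policy (Theorem 1). Hence, if any policy implements effort $\lambda$, transparency implements at least $\lambda$ when the effort cost is scaled by $\alpha(\lambda)$ (Corollary 1).
- Both statements are tight at every $\lambda$. For rational $\lambda$, no efficient algorithm has a better worst-case ratio unless $\mathsf P=\mathsf{NP}$ (Theorem 2). This holds even though the algorithm knows all disguises and their costs, while transparency needs no such knowledge.
- The cost scaling is needed. For every $\lambda\in(0,1)$, there is an instance with quadratic effort cost in which an opaque policy implements $\lambda$ and transparency implements no positive effort (Proposition 2).
- Transparency is exactly optimal for binary detectors whose two outputs both occur on authentic posts. It is also exactly optimal for free disguises whose output distributions form a base polytope. Every other polytope admits a counterexample once undisguisable fakes are added (Theorem 3).

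## 2 Literature Review

The game in [1] and its error-free predecessor [2] combine Bayesian persuasion [4] with hidden effort, as in Boleslavsky and Kim [5]. Hossain et al. [6] also study persuasion against misinformation with imperfect classifiers. In these misinformation models, the provider does not choose the classifier's errors.

The closest work on manipulation concerns scores and ratings. Frankel and Kartik [7] and Ball [8] show, in linear-quadratic models, that underusing manipulable data improves accuracy. Perez-Richet and Skreta [9] derive optimal tests under falsification. Our extremal example uses an idea present in their work, that leniency toward bad results can deter manipulation. Saeedi and Shourideh [10] characterize optimal monotone ratings under moral hazard and window dressing, and Whitmeyer [11] studies garbling in signaling games. These papers describe how and why to withhold information. We bound the resulting gain in incentives over all evasion technologies in our model, and we know of no earlier bound of this kind.

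Strategic classification [12] has a "price of opacity" [13], which concerns hiding the decision rule. The "price of transparency" in [14] compares overt and covert signaling. In our comparison the rule is always public, and only the detector's output may be withheld.

Our approach is inspired by selfish routing, because fake posts congest the tags that they obtain. We borrow the potential method [15], the variational style of proof and the bicriteria comparison [16], [17], and Roughgarden's idea of showing that a trivial design is the best efficient one [18]. The routing theorems do not apply directly: pooling couples different outputs, and the nudge also depends on the reputation of authentic posts.

Theorem 3(ii) is related to least favorable distributions [19] and to results on the value of commitment in evidence games [20], [21]. Together with its converse, it parallels the immunity of matroids to Braess's paradox [22].

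## 3 Misinformation under Evasion: A Bayesian Persuasion Modeling

### 3.1 The Persuasion Model with Disguises

A post is fake ($\omega=0$) or authentic ($\omega=1$). We write $\Delta(Y)$ for the distributions on a finite set $Y$, $e_y$ for the point mass at $y$, and $\langle\cdot,\cdot\rangle$ for the inner product. Functions of vectors are applied entrywise. An *instance* consists of:

1. a finite set $Y$ of detector outputs;
2. the distribution $P\in\Delta(Y)$ of the output on authentic posts;
3. a finite set of fake *drafts* $x$, with probabilities $\nu(x)>0$;
4. for each draft, a finite menu $Z_x$ of *disguises*, at least one of which is free. Disguise $z$ costs $k_z\ge0$ and produces an output with distribution $Q_z\in\Delta(Y)$.

The binary model of [1] has two outputs, one draft, and one disguise.

First, the SNP commits publicly to a tagging policy $\pi:Y\to\Delta(\Sigma)$, with a finite tag set $\Sigma$ of its choice. *Transparent tagging* $\bar\pi$ publishes $y$ itself. Second, the provider privately chooses effort $\lambda\in[0,1]$ at cost $c(\lambda)$, where $c$ is increasing, convex, and continuously differentiable. The post is authentic with probability $\lambda$. Otherwise the provider sees its draft and privately chooses a disguise. Third, users see the tag $\sigma$ and assign probability $\mu_\sigma$ to authenticity.

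**The Users' Response.** As in [1], users comment positively with probability $\mu_\sigma$. In the branching process of that paper, the limiting share of positive comments is then $\mu_\sigma$ [1, Corollary 1]. We take this share as the post's reputation.

**The Provider's Utility.** The provider receives the reputation and pays the costs of effort and disguise.

**The SNP's Objective.** The SNP wants high effort, since $1-\lambda$ is the rate of misinformation. The utility $\mathbb E[\omega\mu_\sigma]$ used in [1] always lies between $\lambda^2$ and $\lambda$.

Two restrictions matter throughout. Authentic posts do not adapt to the detector. The menus are also the same under every policy, so we model a provider who already knows how its disguises perform.

### 3.2 Perfect Bayesian Equilibrium

Fix $\lambda\in(0,1]$. If $p$ and $q$ are the tag distributions of authentic and fake posts, the users' beliefs are

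$$\mu_\sigma(p,q)=\frac{\lambda p_\sigma}{\lambda p_\sigma+(1-\lambda)q_\sigma}.$$

We set $\mu_\sigma=0$ when $p_\sigma=0$, because only a fake post could produce such a tag.

A disguise strategy $s=(s_x)$, with $s_x\in\Delta(Z_x)$, has output distribution and expected cost

$$Q^s=\sum_{x,z}\nu(x)s_x(z)Q_z,\qquad K^s=\sum_{x,z}\nu(x)s_x(z)k_z .$$

Write $Q\pi$ for the tag distribution induced by $Q$. The expected reputation of output $y$ is

$$a(y)=\sum_\sigma\pi(\sigma|y)\,\mu_\sigma(P\pi,Q^s\pi).$$

We call $s$ a *disguise equilibrium* at $(\pi,\lambda)$ if each $s_x$ is supported on maximizers of $\langle Q_z,a\rangle-k_z$ over $Z_x$. The values of authentic and fake posts are then

$$V_1=\langle P,a\rangle,\qquad V_0=\sum_x\nu(x)\max_{z\in Z_x}\big(\langle Q_z,a\rangle-k_z\big).$$

The *nudge* is $N(\pi,\lambda)=V_1-V_0$.

**Proposition 1.** *A disguise equilibrium exists at every $(\pi,\lambda)$, and all such equilibria have the same beliefs. Thus $N(\pi,\lambda)$ is well defined. It is continuous in $\lambda\in(0,1]$. For rational data and $\lambda<1$, it can be computed within $2^{-j}$ in time polynomial in $j$ and the input length.*

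*Proof.* See Appendix A. ∎

Effort $t$ gives the provider $V_0+tN(\pi,\lambda)-c(t)$ when users expect $\lambda$. Hence $\lambda>0$ is a perfect Bayesian equilibrium effort exactly when

$$c'(\lambda)=N(\pi,\lambda),\qquad\text{or}\qquad\lambda=1\text{ and }c'(1)\le N(\pi,1).\tag{1}$$

In that case we say that $\pi$ *implements* $\lambda$ under $c$. As in [1], other equilibrium efforts may coexist. We write $N^*(\lambda)=\sup_\pi N(\pi,\lambda)$.

## 4 The Price of Transparency: A Variational Approach

### 4.1 The Nudge as an Information Measure

Fix $\lambda\in(0,1)$ and define $\rho(p,q)=\langle p-q,\mu(p,q)\rangle$.

**Lemma 1.** *Let $\tau=\lambda p+(1-\lambda)q$ and $\mu=\mu(p,q)$. Then*

$$\rho(p,q)=\frac{\langle\tau,(\mu-\lambda)^2\rangle}{\lambda(1-\lambda)},\tag{2}$$

$$1-\rho(p,q)=\min_{b}\left\{\frac{\langle p,(1-b)^2\rangle}{1-\lambda}+\frac{\langle q,b^2\rangle}{\lambda}\right\},\tag{3}$$

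*and the minimum over real vectors $b$ is attained at $\mu$. Also, $\rho(P\pi,Q\pi)\le\rho(P,Q)$. In a disguise equilibrium $s$,*

$$N(\pi,\lambda)=\rho(P\pi,Q^s\pi)+K^s,\qquad V_1\ge\lambda.\tag{4}$$

*Proof.* Bayes' rule gives $p-q=\tau(\mu-\lambda)/(\lambda(1-\lambda))$ and $\langle\tau,\mu\rangle=\lambda$. These imply (2).

After multiplication by $\lambda(1-\lambda)$, the expression in braces is the mean squared error of $b_\sigma$ as an estimate of $\omega$. Its minimum is $\lambda(1-\lambda)-\operatorname{Var}\mu_\sigma$, attained at $\mu$. This proves (3).

The belief given a tag is the conditional expectation of the belief given the output. It therefore has no larger variance, which proves the comparison of $\rho$.

Finally, $V_1=\langle P\pi,\mu\rangle$ and $V_0=\langle Q^s\pi,\mu\rangle-K^s$, which gives the formula for $N$. The identity $\langle\tau,\mu\rangle=\lambda$ gives $V_1=\lambda+(1-\lambda)\rho\ge\lambda$. ∎

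If $s$ were fixed, Lemma 1 would show that transparency maximizes the nudge. The difficulty is that different policies induce different disguises. The next inequality handles beliefs formed against one distribution of fakes and evaluated against another.

**Lemma 2 (Square-Root Inequality).** *For any distributions $p,q,q'$ on a finite set,*

$$\langle p-q',\mu(p,q)\rangle\le\rho(p,q')+\frac{\rho(p,q)}{(1+\sqrt\lambda)^2}.$$

*Proof.* Let $\mu=\mu(p,q)$ and $\tau=\lambda p+(1-\lambda)q$. Apply (3) to the pair $(p,q')$ with $b=\sqrt{\lambda\mu}$. This choice turns the last term of (3) into $\langle q',\mu\rangle$. Since

$$(1-\sqrt{\lambda\mu})^2=(1-\lambda)(1-\mu)+(\sqrt\mu-\sqrt\lambda)^2,$$

we obtain

$$\langle p-q',\mu\rangle-\rho(p,q')\le\frac{\langle p,(\sqrt\mu-\sqrt\lambda)^2\rangle}{1-\lambda}.$$

The right side no longer involves $q'$. Using $\lambda p=\tau\mu$, it equals

$$\frac1{\lambda(1-\lambda)}\sum_\sigma\tau_\sigma(\mu_\sigma-\lambda)^2\left(\frac{\sqrt{\mu_\sigma}}{\sqrt{\mu_\sigma}+\sqrt\lambda}\right)^2 .$$

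The last factor is at most $(1+\sqrt\lambda)^{-2}$ because $\mu_\sigma\le1$. Now apply (2). ∎

### 4.2 The Universal Guarantee

**Theorem 1 (Price of Transparency).** *For every instance, every policy $\pi$, and every $\lambda\in(0,1)$,*

$$N(\bar\pi,\lambda)\ge\alpha(\lambda)\,N(\pi,\lambda).$$

*Proof.* Let $s$ and $\bar s$ be disguise equilibria under $\pi$ and $\bar\pi$. Put $p=P\pi$, $q=Q^s\pi$, and $q'=Q^{\bar s}\pi$. Under $\pi$, the provider could deviate to $\bar s$. Therefore

$$\begin{aligned}
N(\pi,\lambda)&\le\langle p-q',\mu(p,q)\rangle+K^{\bar s}\\
&\le\rho(p,q')+K^{\bar s}+\frac{\rho(p,q)}{(1+\sqrt\lambda)^2}\\
&\le\rho(P,Q^{\bar s})+K^{\bar s}+\frac{N(\pi,\lambda)}{(1+\sqrt\lambda)^2}.
\end{aligned}$$

The second line is Lemma 2. The third uses Lemma 1 and $K^s\ge0$. By (4), the first two terms of the last line sum to $N(\bar\pi,\lambda)$. ∎

The proof also covers policies in which the tag depends on a costless message that the provider sends after seeing its post, such as a self-declared label. Let $\pi$ be the tagging rule averaged over the messages of authentic posts, and let $q$ be the actual tag distribution of fakes. A fake post can copy those messages and use $\bar s$, so the same three inequalities hold in every equilibrium.

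### 4.3 Implementable Effort

**Corollary 1.** *If some policy implements $\lambda\in(0,1)$ under $c$, then transparent tagging implements an effort of at least $\lambda$ under the cost $t\mapsto\alpha(\lambda)c(t)$. The disguise costs are unchanged.*

*Proof.* The function $N(\bar\pi,t)-\alpha(\lambda)c'(t)$ is continuous on $[\lambda,1]$. By (1) and Theorem 1, it is nonnegative at $t=\lambda$. It either has a zero or is positive at $1$, and in both cases (1) applies. ∎

Thus, when misinformation is rare, making authentic content about 25% cheaper to produce is worth as much as any opaque tagging policy.

## 5 Tightness and Computational Optimality

**Theorem 2.** *Fix $\lambda\in(0,1)$ and $\beta\in(\alpha(\lambda),1]$.*

*(i) There is an instance with three outputs, one draft, and two disguises in which $N(\bar\pi,\lambda)<\beta N^*(\lambda)$. For a suitable $c$, some policy implements $\lambda$ under $c$, while $\bar\pi$ implements no effort in $[\lambda,1]$ under $\beta c$.*

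*(ii) Let $\lambda$ be rational. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns, for every instance with rational data, a policy with $N(\pi,\lambda)\ge\beta N^*(\lambda)$.*

*(iii) Let $\lambda$ be rational. For a suitable fixed $c$, it is NP-hard to distinguish instances in which some policy implements $\lambda$ under $c$ from instances in which no policy implements any effort in $[\lambda,1]$ under $\beta c$.*

All three parts follow from one construction.

### 5.1 Crude and Polished Fakes

Let $H$ be a graph, possibly with loops, whose vertices are partitioned into nonempty groups. A vertex set is *independent* if it spans no edge or loop. Choose $r\in(0,1/2]$ and $\varepsilon\in(0,\lambda/5]$. The outputs are the vertices of $H$, a rare favorable output $h$, and an ordinary output $l$. Set

$$\begin{gathered}
P=\varepsilon e_h+(1-\varepsilon)e_l,\qquad R=rP+(1-r)e_l,\\
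m=\frac{\lambda(1-\varepsilon)}{1-\lambda\varepsilon},\qquad\kappa=r\varepsilon(1-m).
\end{gathered}\tag{5}$$

There is one draft for each group, and the drafts are equally likely. The menu of a draft contains:

- a free *crude* disguise $e_u$ for each vertex $u$ in its group;
- the *polished* disguise $R$, at cost $\kappa$;
- a free *edge* disguise $\frac12P+\frac14e_u+\frac14e_v$ for each edge or loop $uv$ of $H$.

Every draft can be polished. Hence, under every policy and at every effort,

$$N\le\langle P-R,a\rangle+\kappa=\varepsilon(1-r)\big(a(h)-a(l)\big)+\kappa,\tag{6}$$

with equality if polishing is optimal for every draft. Write $B_t(r)=t/(t+(1-t)r)$.

**Lemma 3.** *This instance has the following properties.*

*(a) $N(\bar\pi,\lambda)=\varepsilon(1-r)(B_\lambda(r)-\ell)+\kappa$, where*

$$\ell=\frac{\lambda(1-\varepsilon)}{\lambda(1-\varepsilon)+(1-\lambda)(1-r\varepsilon)}\in[\lambda-\varepsilon,\lambda].$$

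*(b) If an independent set meets every group, then some policy has $N(\pi,\lambda)=\varepsilon(1-m)$.*

*(c) If every independent set meets at most a fraction $\delta<1$ of the groups, then for every $\pi$ and every $t\in(0,1]$,*

$$N(\pi,t)\le M(t):=\varepsilon(1-r)\big(B_t((1-\delta)r)-t+\varepsilon\big)+\kappa .$$

*Proof.* (a) Suppose that every draft is polished. Then $a(h)=B_\lambda(r)\ge\lambda$, $a(l)=\ell$, and $a=0$ on vertices. Polishing pays at least $\lambda-2\varepsilon$. Crude disguises pay $0$, and edge disguises pay $V_1/2\le(\lambda+\varepsilon)/2$. Since $\varepsilon\le\lambda/5$, polishing is optimal, and (6) holds with equality.

(b) Let $S$ be such a set. Tag $h$ as "verified," tag $l$ and all of $S$ as "unverified," and tag the other vertices as "fake." Let each draft use a crude disguise in $S$. The three beliefs are then $1$, $m$, and $0$, so $V_1=m+\varepsilon(1-m)$.

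The chosen disguises pay $m$, and no crude disguise pays more. Polishing pays $m+r\varepsilon(1-m)-\kappa=m$. An edge disguise puts mass at most $1/4$ on $S$, so it pays at most $(m+\varepsilon)/2+m/4$. This is at most $m$, because $m\ge\lambda-\varepsilon\ge4\varepsilon$. We therefore have a disguise equilibrium with $V_0=m$.

(c) By continuity, we may assume $t<1$. Since $M(t)>0$, we may also assume $N(\pi,t)>0$. Take a disguise equilibrium $s$, and let $S$ be the set of vertices whose crude disguises are used with positive probability.

Suppose that $u,v\in S$ are adjacent, possibly with $u=v$. Let $T$ be the payoff of their edge disguise. That disguise is on every menu, so $a(u),a(v)\ge T$ and $V_0\ge T$. Then

$$T=\tfrac12V_1+\tfrac14a(u)+\tfrac14a(v)\ge\tfrac12V_1+\tfrac12T .$$

This gives $V_0\ge T\ge V_1$, a contradiction. Hence $S$ is independent.

It follows that at least a fraction $1-\delta$ of the drafts use only polished or edge disguises. Each of these has output distribution at least $rP$ entrywise. Thus $Q^s\pi\ge(1-\delta)rP\pi$, so every belief is at most $B_t((1-\delta)r)$. The same bound holds for $a(h)$. Also, $V_1\ge t$ by (4), which gives $a(l)\ge t-\varepsilon$. Substitute both bounds into (6). ∎

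### 5.2 Proof of Theorem 2

As $\varepsilon,\delta\to0$, both $N(\bar\pi,\lambda)/(\varepsilon(1-m))$ and $M(\lambda)/(\varepsilon(1-m))$ tend to

$$f(r)=r+\frac{\lambda(1-r)^2}{\lambda+(1-\lambda)r}.$$

At $r_*=\sqrt\lambda/(1+\sqrt\lambda)<1/2$, the denominator equals $\sqrt\lambda$. Hence

$$f(r_*)=\frac{\sqrt\lambda}{1+\sqrt\lambda}+\frac{\sqrt\lambda}{(1+\sqrt\lambda)^2}=\alpha(\lambda).$$

Choose a rational $r$ close to $r_*$, and then small positive rationals $\varepsilon$ and $\delta$, so that

$$\max\{N(\bar\pi,\lambda),M(\lambda)\}<\beta\varepsilon(1-m).\tag{7}$$

These constants do not depend on $H$.

Next, choose an increasing, piecewise linear $c'$ with $c'(0)=0$ and $c'(\lambda)=\varepsilon(1-m)$. Make it so steep beyond $\lambda$ that, on $[\lambda,1]$, the function $\beta c'$ exceeds both $M$ and the transparent nudge for the graph with one vertex and no loop. This is possible by (7) and continuity. For that graph, part (i) now follows from Lemma 3(b), (7), and (1).

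For hardness we use the PCP theorem [23]: for some constant $\gamma<1$, it is NP-hard to distinguish satisfiable 3-CNF formulas from formulas in which every assignment satisfies at most a fraction $\gamma$ of the clauses.

We turn a formula into a graph in the manner of [24]. Fix $j$ with $\gamma^j\le\delta$. Create a group for each ordered $j$-tuple of clauses, with one vertex for each way to select a literal from each entry of the tuple. Join two vertices, possibly equal, if one selects a literal and the other selects its negation. This graph has polynomial size.

A satisfying assignment gives an independent set that meets every group. Conversely, the literals selected by an independent set are consistent. They extend to an assignment that satisfies all clauses in all groups met by the set. For a formula of the second kind, every independent set therefore meets at most a fraction $\gamma^j\le\delta$ of the groups.

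By Lemma 3, a satisfiable formula yields a policy with nudge $\varepsilon(1-m)=c'(\lambda)$ at $\lambda$. A formula of the second kind yields $N(\pi,t)\le M(t)<\beta c'(t)$ for every $\pi$ and every $t\in[\lambda,1]$. This proves (iii).

An algorithm as in (ii) would return a policy with nudge at least $\beta\varepsilon(1-m)$ in the first case and at most $M(\lambda)$ in the second. By (7) and Proposition 1, we could tell these cases apart in polynomial time. ∎

### 5.3 Collapse without Cost Scaling

A bounded loss in the nudge can eliminate every equilibrium with positive effort. For this reason, Corollary 1 compares costs rather than effort levels.

**Proposition 2.** *For every $\lambda\in(0,1)$, there are an instance with only free disguises and a cost $c(t)=kt^2$, with $k>0$, such that some policy implements $\lambda$ and transparent tagging implements no positive effort.*

*Proof.* See Appendix B. ∎

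## 6 Exact Optimality of Transparent Tagging

The attainable output distributions of fake posts form a polytope $\mathcal Q=\{Q^s\}$. A polytope in $\Delta(Y)$ is a *base polytope* if each of its edges is parallel to some $e_y-e_{y'}$. These are the base polytopes of submodular optimization [25], although we use only the condition on edges.

The main example is a provider whose disguises have deterministic outputs, such as an attacker who can make any small edit to a draft and predict the result. In that case $\mathcal Q$ is a weighted Minkowski sum of faces of $\Delta(Y)$. It is a base polytope, because each edge of a Minkowski sum is parallel to an edge of a summand.

**Theorem 3.** *We have $N(\bar\pi,\lambda)=N^*(\lambda)$ for every $\lambda\in(0,1]$ in each of the following cases:*

*(i) $|Y|=2$ and $P$ has full support, with arbitrary disguise costs;*

*(ii) all disguises are free and $\mathcal Q$ is a base polytope.*

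*Conversely, let $\mathcal Q_0\subset\Delta(Y)$ be a polytope that is not a base polytope. Add a new output $o$, and consider free disguises with $\mathcal Q=\frac12\mathcal Q_0+\frac12e_o$. Then $N(\bar\pi,\lambda)<N^*(\lambda)$ for some $P$ and some $\lambda\in(0,1)$.*

*Proof.* By continuity, it suffices to prove (i) and (ii) for $\lambda<1$. Let $s$ and $\bar s$ be disguise equilibria under $\pi$ and $\bar\pi$.

(i) Let $Y=\{0,1\}$. Put $D=a(1)-a(0)$, $g=P(1)-Q^s(1)$, and $K=K^s$, and use bars for the same quantities under $\bar\pi$. Label the outputs so that $\bar g\ge0$, and hence $\bar D\ge0$. Optimality of the disguises gives

$$N(\pi,\lambda)=Dg+K\le D\bar g+\bar K,\qquad N(\bar\pi,\lambda)=\bar D\bar g+\bar K\le\bar Dg+K .$$

Suppose that $N(\pi,\lambda)>N(\bar\pi,\lambda)$. The first inequality forces $D>\bar D\ge0$. Adding the two inequalities gives $g\le\bar g$, and $Dg=\rho(P\pi,Q^s\pi)\ge0$ gives $g\ge0$.

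Each $a(y)$ is an average of the two posteriors given the output. Therefore

$$D\le\frac{\lambda P(1)}{P(1)-(1-\lambda)g}-\frac{\lambda P(0)}{P(0)+(1-\lambda)g}.$$

The right side increases with $g$ and equals $\bar D$ at $\bar g$. Hence $D\le\bar D$, a contradiction.

(ii) A vertex of $\mathcal Q$ maximizes $\langle\cdot,a\rangle$ exactly when no edge leaving it improves the objective. In a base polytope, this depends only on the order of the entries of $a$. Since $a\ge0$, the vectors $a$ and $a^2$ have the same maximizers. In particular, $\langle Q^{\bar s},a^2\rangle\le\langle Q^s,a^2\rangle$.

Let $\mu=\mu(P\pi,Q^s\pi)$. Apply (3) with $b=a$, then the preceding inequality, and then Jensen's inequality:

$$\begin{aligned}
1-\rho(P,Q^{\bar s})&\le\frac{\langle P,(1-a)^2\rangle}{1-\lambda}+\frac{\langle Q^s,a^2\rangle}{\lambda}\\
&\le\frac{\langle P\pi,(1-\mu)^2\rangle}{1-\lambda}+\frac{\langle Q^s\pi,\mu^2\rangle}{\lambda}=1-\rho(P\pi,Q^s\pi).
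\end{aligned}$$

Disguises are free, so (4) gives the claim. The converse is proved in Appendix C. ∎

In cases (i) and (ii), the argument of Corollary 1 shows that transparency matches or exceeds every implementable effort at the original cost. The effort conclusion of [1] thus survives evasion for the binary detector studied there. By Theorem 2(i), a third output is already enough to approach the worst possible loss.

## 7 Numerical Studies

Table 1 evaluates the formulas of Lemma 3(a) and (b) for the three-output instance, with $\varepsilon=0.01$ and $r=r_*$. The opaque policy $\pi$ gives crude fakes the same tag as ordinary posts.

**Table 1.** Transparent and opaque tagging in the three-output instance.

| $\lambda$ | $r$ | $100N(\bar\pi,\lambda)$ | $100N(\pi,\lambda)$ | Ratio | $\alpha(\lambda)$ |
|---|---|---|---|---|---|
| 0.25 | 1/3 | 0.4181 | 0.7519 | 0.5561 | 0.5556 |
| 0.49 | 7/17 | 0.3354 | 0.5125 | 0.6545 | 0.6540 |
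| 0.81 | 9/19 | 0.1385 | 0.1916 | 0.7232 | 0.7230 |

The example also explains the square root. The best tag carries belief $1$ under the opaque policy and belief $\sqrt\lambda$ under transparency. This is the value of the estimate $\sqrt{\lambda\mu}$ from Lemma 2 at $\mu=1$.

## 8 Conclusion

When providers disguise fake posts, transparent tagging can be suboptimal, and its worst-case share of the optimal nudge is exactly $1-(1+\sqrt\lambda)^{-2}$. For rational $\lambda$, no efficient method has a better guarantee unless $\mathsf P=\mathsf{NP}$. These results concern binary authenticity and reputation equal to the posterior belief. They leave open the cases in which authentic posts also adapt to the detector, or in which providers discover new disguises by observing tags.

## Appendix A: Proof of Proposition 1

Let $\lambda<1$, $p=P\pi$, and $\tau^s=\lambda p+(1-\lambda)Q^s\pi$. The function

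$$\Phi(s)=\frac{\lambda}{1-\lambda}\sum_{\sigma:\,p_\sigma>0}p_\sigma\log\tau^s_\sigma-K^s$$

is smooth and concave on a product of simplices, and

$$\frac{\partial\Phi}{\partial s_x(z)}=\nu(x)\big(\langle Q_z,a\rangle-k_z\big).$$

Its maximizers are therefore exactly the disguise equilibria, so one exists. Let $s^*$ be a maximizer. Since $(\log)''\le-1$ on $(0,1]$, first-order optimality gives

$$\Phi(s^*)-\Phi(s)\ge\frac{\lambda}{2(1-\lambda)}\sum_\sigma p_\sigma(\tau^s_\sigma-\tau^{s^*}_\sigma)^2.\tag{8}$$

Thus all maximizers have the same beliefs. At $\lambda=1$, beliefs do not depend on $s$, so existence and uniqueness of beliefs are immediate.

Beliefs are jointly continuous in $(\lambda,s)$ for $\lambda\in(0,1]$. Limits of disguise equilibria are therefore disguise equilibria. Compactness and uniqueness of beliefs now give continuity of $N$.

Finally, $\Phi$ can be evaluated efficiently to any precision, and its partial derivatives are bounded by $1+\max_zk_z$. The ellipsoid method maximizes such a concave function over a product of simplices within $2^{-i}$, in time polynomial in $i$ and the input length [26]. For $p_\sigma>0$, the resulting error in $\mu_\sigma$ is at most $|\tau^s_\sigma-\tau^{s^*}_\sigma|/(\lambda p_\sigma)$. The error in $N$ is at most twice the largest error in a belief. By (8), polynomially many bits $i$ suffice. ∎

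## Appendix B: Proof of Proposition 2

Use the definitions in (5), now with $r\in(\lambda,1)$ and small $\varepsilon$. The outputs are $h,l,u,v$. There is one draft, with two free disguises:

$$e_u\qquad\text{and}\qquad Q=\frac{mR+\kappa e_v}{m+\kappa}.$$

Let $\pi$ pool $u$ with $l$ and reveal $h$ and $v$. If the provider uses $e_u$, then $a(h)=1$, $a(l)=a(u)=m$, and $a(v)=0$. Both disguises pay $m$, so this is a disguise equilibrium and $N(\pi,\lambda)=\varepsilon(1-m)$. With $2k=\varepsilon(1-m)/\lambda$, the policy implements $\lambda$.

Under transparency, $e_u$ pays zero and $Q$ pays a positive amount at every $t>0$. Hence the provider uses $Q$. Summing over $y\in\{h,l,v\}$, formula (2) gives, for $t<1$,

$$N(\bar\pi,t)=t(1-t)\sum_y\frac{(P(y)-Q(y))^2}{tP(y)+(1-t)Q(y)}\le t\chi,\qquad\chi:=\sum_y\frac{P(y)^2}{Q(y)}-1 .$$

The inequality extends to $t=1$ by continuity. As $\varepsilon\to0$,

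$$\begin{aligned}
\chi&=\Big(1+\frac\kappa m\Big)\Big(\frac\varepsilon r+\frac{(1-\varepsilon)^2}{1-r\varepsilon}\Big)-1\\
&=\varepsilon\Big(\frac{r(1-\lambda)}\lambda+\frac{(1-r)^2}r\Big)+O(\varepsilon^2).
\end{aligned}$$

Therefore

$$2k-\chi=\varepsilon(1-r)\Big(\frac{1-\lambda}\lambda-\frac{1-r}r\Big)+O(\varepsilon^2),$$

which is positive for small $\varepsilon$. So $N(\bar\pi,t)<c'(t)$ on $(0,1]$, and (1) never holds. ∎

The condition $c'(1)>1$ imposed in [1] can be met by steepening $c$ beyond $\lambda$. This preserves both statements about implementation.

## Appendix C: Proof of the Converse in Theorem 3

Some edge $E$ of $\mathcal Q_0$ has a direction $w$ with at least three nonzero entries. These entries sum to zero. Let $Q_0$ lie in the relative interior of $E$, and let $S$ be its support. Then $w$ and all points of $E$ are supported in $S$.

*Choosing the beliefs.* The vectors $b$ for which $\langle\cdot,b\rangle$ is maximized over $\mathcal Q_0$ exactly on $E$ form a nonempty, relatively open subset of $w^\perp$. This set is invariant under positive scaling and under adding constants, so it meets $(0,1)^Y$.

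The quadratic form $\langle w,b^2\rangle$ has rank at least three. A quadratic form that vanishes on an open part of a hyperplane is a product of two linear forms, and so has rank at most two. We can therefore choose such a $b\in(0,1)^Y$ with $C:=\langle w,b^2\rangle\ne0$. Reset $b$ to zero outside $S$. This changes neither $C$ nor the set of maximizers.

Pick $y_0$ with $Cw(y_0)<0$. Set $b(o)=b(y_0)+\xi<1$, where $\xi>0$ is small.

*Choosing the instance.* Put

$$q_\theta=Q_0+\theta w+e_o,\qquad p=\frac{q_0b}{1-b},\qquad n_\theta=p+q_\theta .$$

Let $P=p/\|p\|_1$ and $\lambda=\|p\|_1/(\|p\|_1+2)$. For small $|\theta|$, the distribution $q_\theta/2$ belongs to $\mathcal Q$. It induces output posteriors $b_\theta=p/n_\theta$ on $S\cup\{o\}$, and zero elsewhere. Since $b_0=b$, the choice $\theta=0$ is a disguise equilibrium under transparency.

*Perturbing the policy.* Let $\pi_t$ replace each of $y_0$ and $o$ by a common tag with probability $t$, and otherwise publish the output. Put $\gamma_\theta=n_\theta(o)/(n_\theta(o)+n_\theta(y_0))$. On $Y$, the reputations are

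$$a=b_\theta+t\gamma_\theta\big(b_\theta(o)-b_\theta(y_0)\big)e_{y_0}.$$

For small $(\theta,t)$, vertices outside $E$ remain strictly suboptimal. Thus $\langle w,a\rangle=0$ is sufficient for a disguise equilibrium. At the origin, the derivative of $\langle w,a\rangle$ in $\theta$ is $-A$, where

$$A=\sum_{y\in S}\frac{w(y)^2b(y)}{n_0(y)}>0.$$

The implicit function theorem gives equilibria $\theta(t)$ with $\theta(0)=0$ and $\theta'(0)=w(y_0)\gamma_0\xi/A$.

By (2) and (4), the nudge is an increasing affine function of the second moment of the belief. Up to a positive constant factor, this moment is

$$J=\sum_{y\in S\cup\{o\}}\frac{p(y)^2}{n_\theta(y)}-t\gamma_\theta n_\theta(y_0)\big(b_\theta(o)-b_\theta(y_0)\big)^2 .$$

Along the equilibria,

$$\frac{dJ}{dt}\Big|_{t=0}=-C\theta'(0)-\gamma_0n_0(y_0)\xi^2=\gamma_0\xi\Big(\frac{-Cw(y_0)}A-n_0(y_0)\xi\Big).$$

The numbers $C$, $A$, and $n_0(y_0)$ do not depend on $\xi$, so this derivative is positive for small $\xi$. Hence $N(\pi_t,\lambda)>N(\bar\pi,\lambda)$ for small $t>0$. ∎
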